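# Truck–Quadrotor Delivery on Two-Way Planar Street Maps: A Quasi-Polynomial Scheme for Fuel and a Tight Factor of Two for Time

Claude

*Autonomous unpublished manuscript*

**Abstract—**A truck on a street network carries a quadrotor that delivers one package per flight. This paper determines how well such a team can be planned in quasi-polynomial time when the streets are two-way, form a plane graph, and let the truck stop and turn anywhere. Street costs may be unrelated to flight distances, and flight ranges are respected exactly. For every fixed ε > 0, we compute a plan within a factor 1+ε of the minimum fuel, and a plan within a factor 2+ε of the minimum time. Conversely, for every fixed speed ratio, it is NP-hard to approximate the minimum time within 2−ε, even with a constant-speed truck and unlimited range. Unless NP has quasi-polynomial algorithms, the threshold for time is therefore exactly 2. The threshold is attained by plans in which the truck never moves during a flight.

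**Note to Practitioners—**Driving while the quadrotor is airborne can nearly halve the delivery time. We show that, under a standard complexity assumption, no efficient planner can secure a fixed share of that saving on every map. This is a worst-case statement, based on maps with long winding streets. Our algorithm establishes what is achievable and is not intended for direct implementation.

**Index Terms—**Urban Delivery, Unmanned Aerial Vehicles, Approximation Algorithms, Planar Graphs.

## I. INTRODUCTION

Mathew, Smith and Waslander [1] introduced the Heterogeneous Delivery Problem (HDP), in which a truck confined to streets deploys a quadrotor of capacity one. They proved it NP-hard. They then reduced its fuel and time versions to the Generalized Traveling Salesman Problem (GTSP) and applied heuristic solvers.

This leaves open how close to optimal an efficient planner can be guaranteed to come. The reduction gives little guidance, since the GTSP is hard to approximate within polylogarithmic factors [2]. However, the reduction discards the fact that streets and flights share one plane. The difficulty in using this fact is that the vehicles have unrelated metrics: two streets that are close by air can be arbitrarily far apart by road.

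### A. Contributions

We consider two-way plane street maps on which the truck may stop and turn anywhere. Our contributions are as follows.

1. The minimum time is NP-hard to approximate within 2−ε, for every fixed speed ratio (Theorem III.2).
2. In quasi-polynomial time, the minimum fuel can be approximated within 1+ε and the minimum time within 2+ε (Theorem IV.6). Both follow from a scheme for planar graphs with two arbitrary edge weightings (Theorem IV.1).
3. Unrestricted stopping is necessary for the fuel scheme, and two-way edges are necessary for the graph scheme, under standard complexity assumptions (Section V).

We do not obtain the upper bounds in polynomial time.

### B. Related Work

Closely related truck–drone models were introduced by Murray and Chu [3] and by Agatz, Bouman and Schmidt [4]. The latter give approximation ratios that grow with the speed ratio. They also use the elementary lower bounds behind our Lemma II.3. Carlsson and Song [5] analyze the asymptotic savings in the Euclidean plane. With the truck route prescribed, the problem remains NP-hard, and factor-2 algorithms are known for certain variants [6], [7]. We know of no earlier matching upper and lower bounds for the time objective.

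When flights are free but limited in range, the fuel problem asks for a tour that meets given groups of vertices. General methods give polylogarithmic ratios [8], also in planar graphs [9]. An approximation scheme is known for planar group Steiner tree with groups on distinct faces [10], but our ranges overlap and cross streets. Constant factors are known for disjoint connected neighborhoods [11] and for disks [12] when the tour is Euclidean. Low-treewidth embeddings [13] give schemes for many planar problems, but they preserve a single metric.

Our algorithm follows the method of guessing cheap separators of an unknown optimum [14], [15], and it buys shortest paths along them as in [16]. Lemma IV.2 is a form of the Voronoi separators of Marx and Pilipczuk [17]. What is new is a forest grown first in the street metric and then in the flight metric, whose paths separate both vehicles at once. Lemma III.1 combines the set-cover gadget of Lund and Yannakakis [18] with recursive composition in the manner of Halperin and Krauthgamer [2].

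*Organization:* Section II formulates the problem. Section III proves the lower bound, and Section IV gives the algorithm. Section V examines the assumptions.

### C. Definitions and Nomenclature

A *tour* is a closed walk through the depot w₀, and it may repeat vertices and edges. For edge weights c, we write c(τ) for the cost of τ, counted with multiplicity. For edge weights q, we write q(v,S) for the shortest-path distance from v to the vertex set S. Euclidean distance is written dist. In a rooted forest, a *root path* joins a vertex to the root of its tree. *Quasi-polynomial* means time 2^{polylog N} for input size N.

A *series–parallel network* has a source and a sink and is built from single *links* by series and parallel composition. A *through-path* is a simple path from its source to its sink.

## II. THE PLANAR HETEROGENEOUS DELIVERY PROBLEM

A *street map* is a connected straight-line plane graph with a depot vertex w₀. Each segment has a positive driving cost, which is the same in both directions and is spread evenly along the segment. The truck may stop and turn at any point. All input numbers are rational.

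Each delivery point d has a range R_d ∈ (0,∞], and delivery points may coincide. In a *sortie* for d, the quadrotor leaves the truck, flies to d, and rejoins the truck. The launch and landing points must both be within distance R_d of d. Either vehicle may wait. A *plan* contains one sortie for each delivery point and starts and ends with both vehicles at w₀.

**Problem II.1 (Planar HDP).** Find a plan that minimizes one of the following objectives.

- *Fuel:* the driving cost plus λ times the distance flown, for a given λ ≥ 0.
- *Time:* the duration of the plan, where driving costs are minimum driving times and the quadrotor has maximum speed φ > 0.

**Remark II.2.** In the notation of [1], we take c_t = c_tq, make every street point a possible stop, and allow the truck to revisit points. Both deployment patterns of [1] are allowed, so the truck may wait for the quadrotor or meet it elsewhere.

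For a truck route τ, define

J(τ) = c(τ) + 2λ Σ_d dist(d,τ),

and set J(τ) = ∞ if dist(d,τ) > R_d for some d. The *stop-and-wait plan* for τ serves each d from the nearest point of τ while the truck stands still.

**Lemma II.3.** The least fuel of a plan with route τ is J(τ). With λ = 1/φ, every plan with route τ takes time at least J(τ)/2. The stop-and-wait plan uses fuel J(τ) in the first case and time J(τ) in the second.

*Proof.* A sortie for d starts and ends on τ. It therefore requires dist(d,τ) ≤ R_d and has length at least 2 dist(d,τ). The stop-and-wait plan attains this length for every d. The duration of any plan is at least the driving time and at least the total flight time, so it is at least half their sum. ∎

We will minimize J by solving a more general problem.

**Problem II.4 (Two-Metric Tour Problem).** The input is an undirected planar graph G = (V,E), a depot w₀, and two weightings c, q : E → [0,∞]. There are also delivery vertices d, each with a nondecreasing function f_d : [0,∞] → [0,∞] that can be evaluated in polynomial time. Find a tour τ that minimizes

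c(τ) + Σ_d f_d(q(d,τ)).

## III. PROOF OF HARDNESS FOR MINIMUM TIME

We first construct a network in which it is hard to find a path with many distinct labels. We then draw it as a map on which a link can be driven during useful flights only if those flights serve the link's label.

### A. Labeled Networks

We use the hardness of Label Cover [19], [20]. An instance is a bipartite graph with a map π_e : Σ → Σ for each edge e = (u,v). An assignment a of symbols to vertices satisfies e if π_e(a_u) = a_v. For every δ > 0 there is a fixed alphabet Σ for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most a δ fraction of the edges.

**Lemma III.1.** Fix η > 0. Consider series–parallel networks whose links carry labels from a set of size k, and whose through-paths all have exactly k links. It is NP-hard to distinguish the following cases.

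- *Yes:* some through-path contains every label exactly once.
- *No:* any two through-paths together contain at most ηk distinct labels.

*Proof.* Take a Label Cover instance with no isolated vertices. The *base network* has as labels the pairs (e,x), where e is an edge and x ∈ {0,1}^Σ. It has one stage for each vertex, and the stages are in series. Each stage has one lane for each symbol a, and the lanes are in parallel. A lane is a series of links:

- For a left vertex u, lane a has one link (e,x) for every edge e at u and every x with x(π_e(a)) = 0.
- For a right vertex v, lane a has one link (e,x) for every edge e at v and every x with x(a) = 1.

Through-paths correspond to assignments, and each has as many links as there are labels. A satisfying assignment uses every label exactly once.

Let H₀ be a single link with a single label. Form H_{j+1} from the base network by replacing each link labeled g with a copy of H_j, whose labels g′ are renamed (g,g′). By induction, every through-path of H_j has as many links as there are labels. If the instance is satisfiable, some through-path contains every label exactly once.

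Now suppose that no assignment satisfies more than a δ fraction of the edges. Let θ₀ = 0 and θ_{j+1} = ((1+θ_j)/2)². We claim that any m ≥ 0 through-paths of H_j miss a fraction of the labels that is at least

θ_j^m − jm√δ,  (1)

where 0⁰ = 1. This is clear for j = 0.

Consider m ≥ 1 through-paths of H_{j+1}. They induce m through-paths of the base network, and so give each vertex a list of m symbols. Let μ be the number of times these paths use a uniformly random base label (e,x). Then E[μ] = m. Applying the induction hypothesis to each base label, the missed fraction is at least E[θ_j^μ] − jm√δ.

Call an edge e = (u,v) *consistent* if π_e maps some symbol listed at u to a symbol listed at v. A random choice from each list satisfies a consistent edge with probability at least 1/m². The fraction of consistent edges is therefore at most min(1, m²δ) ≤ m√δ.

For an edge that is not consistent, the two lists test disjoint sets of coordinates of x. Given such an edge, μ = Σ_i m_i ξ_i, where the ξ_i are independent fair bits and the m_i are positive integers with sum 2m. By convexity,

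E[θ_j^μ | e] = Π_i (1+θ_j^{m_i})/2 ≥ ((1+θ_j)/2)^{2m} = θ_{j+1}^m.

Hence E[θ_j^μ] ≥ θ_{j+1}^m − m√δ, which proves (1).

Since θ_{j+1} − θ_j = (1−θ_j)²/4, the sequence θ_j increases to 1. Choose j with θ_j² ≥ 1−η/2, and then δ with 2j√δ ≤ η/2. For m = 2, (1) gives the No case. Both j and Σ are constants, so H_j has polynomial size. ∎

### B. Transformation to a Street Map

**Theorem III.2.** Fix a rational φ > 0 and any ε > 0. It is NP-hard to approximate the minimum time in Problem II.1 within a factor 2−ε. This holds even if all streets are horizontal or vertical, driving time equals length, and all ranges are infinite.

Take a network from Lemma III.1 with a small rational η and labels 1,…,k. Set

w = 2/φ,  D = ⌈(φ+1)w/η⌉ + 1.

*1) Drawing the network:* Call a rectilinear plane drawing *standard* if it has the following properties:

- It fits in a rectangle, with the source on the left side and the sink on the right side.
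- Each link is a separate horizontal *track* across the strip 0 ≤ x ≤ (k+1)D.
- All other edges are *connectors*, whose contraction gives back the network.

A single link has a standard drawing. For a parallel composition, stack the drawings of the parts. Join their sources by connectors to the left of the stack, and their sinks by connectors to the right.

For a series composition, stack the drawings in order and mirror every second one. Join each sink to the next source, alternately on the right and on the left. If the number of parts is even, add one connector across the strip so that the sink ends on the right. In both cases, extend the new terminals to the sides of a slightly larger rectangle.

Scale the final drawing vertically to fit in the band 1 ≤ y ≤ 1+η. The source is the depot. Extend the sink t by a unit segment to the right, ending at t′. The total length Z of the drawing is polynomial.

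*2) Meanders:* Let b = ⌈Z/(ηw)⌉. On each track with label g, replace the part with |x−gD| ≤ η by a rectilinear zigzag of length bw, called a *meander*. Give the zigzag teeth so short that it stays in the band and meets no other street. Polynomially many teeth suffice.

*3) Delivery points:* For each label g, place 2b delivery points at (gD,0). They are at distance at least 1 from every street, so each of their sorties takes time at least w. They are within distance 1+2η of every point of a meander labeled g. Finally, place 4bk delivery points at t′.

Write W = 2bkw.

### C. Correctness of the Transformation

*Proof of Theorem III.2.* In the Yes case, the truck follows the good through-path to t′ and returns the same way. The deliveries at t′ take no time. Divide each traversal of a meander into b parts of length w. During each part, the quadrotor serves one delivery point with that meander's label, which takes time at most (1+2η)w. Each label occurs once in each direction, so all points are served. The total time is at most

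2Z + (1+2η)W ≤ (1+3η)W.

In the No case, consider a plan of duration T < 2W. The truck must reach t, since otherwise the deliveries at t′ alone take time at least 4bkw = 2W. Its outward trip covers all links of some through-path, and so does its return trip.

Let Y be the set of times at which the truck is on a meander of the first path during the outward trip, or on a meander of the second path during the return trip. The measure of Y is at least 2k·bw = W. At least (1−η)k labels occur on neither path. Call these labels *missing*.

Call a sortie *short* if it lasts less than w/η. Sorties are disjoint in time, so fewer than 2Wη/w = 4ηbk are not short. Hence at least (1−3η)·2bk short sorties serve missing labels.

Consider such a sortie, for label g. At launch the truck is within distance φw/η of (gD,0), and it moves less than w/η during the sortie. It therefore reaches no meander with another label. Since g is missing, the sortie is disjoint from Y. Each of these sorties lasts at least w, so

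T ≥ W + (1−3η)·2bkw = (2−3η)W.

The ratio (2−3η)/(1+3η) exceeds 2−ε for small η. ∎

**Remark III.3.** The plan in the Yes case uses polynomially many known stopping points, and only needs range 1+2η. The lower bound thus also holds with a finite range and with pre-selected stops.

## IV. SOLUTION APPROACH

**Theorem IV.1.** Fix ε ∈ (0,1]. For Problem II.4 on n vertices, a deterministic algorithm finds a tour of objective value at most

(1+ε)c(τ\*) + Σ_d f_d(q(d,τ\*))

for every tour τ\*. Its running time is n^{O(ε⁻¹ log² n)} times a polynomial in the input size.

We may assume that G is a simple plane triangulation, by subdividing edges and adding edges with c = q = ∞. Replace infinite q-weights by a number larger than the sum of all finite ones, and read distances at least that large as infinite.

Break ties by a fixed infinitesimal perturbation, under which edges have positive lengths and distinct paths have distinct lengths. A *spoke* is specified by three vertices v, y, z. It consists of the q-shortest path from v to y, called its *air part*, followed by the c-shortest path from y to z, called its *street part*. Either part may be a single vertex. We consider only street parts of finite cost.

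The algorithm repeatedly separates the graph with a few spokes and adds their street parts to the tour.

### A. Separating with Root Paths

We use the theorem of Lipton and Tarjan [21]. A planar graph on m vertices, with nonnegative vertex weights of total 1, has a set of at most 2√(2m) vertices whose removal leaves components of weight at most 2/3.

**Lemma IV.2.** Let F be a spanning forest of G with at most t rooted trees, and let the vertices have nonnegative weights of total 1. There are at most 72√t root paths whose removal leaves components of weight at most 2/3.

*Proof.* Move the weight of each vertex to an incident face. Let Γ be the spanning subgraph of the dual graph formed by the duals of the edges outside F. It has maximum degree 3, and it is connected because F has no cycle. By Euler's formula, it consists of a spanning tree T and at most t−1 further edges.

Mark the ends of the further edges and a weighted centroid of T. Also mark the branching nodes of the subtree of T spanned by these marks. There are at most 4t marks.

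Partition the faces into *classes*. Each marked face is a class, and so is each component of T minus the marks. There are at most 16t classes. Each is connected and has at most three edges of Γ leaving it. Each unmarked class has weight at most 1/2.

For a class A, let ∂A be the set of edges of G with exactly one side in A. All degrees in ∂A are even, and at most three of its edges are outside F. The remaining edges form paths in F between the ends of those edges. Thus all vertices of ∂A lie on at most six root paths.

Contract every class in the full dual graph and apply the Lipton–Tarjan theorem. It selects at most 2√(32t) ≤ 12√t classes. Remove from G the root paths of the selected classes.

Let Y be a remaining component. The faces incident to Y are connected to one another across edges incident to Y. None of these edges lies in ∂A for a selected class A. There are two possibilities. These faces may all lie in one component left by the separator, which has weight at most 2/3. Otherwise, they all lie in one selected class. That class has more than one face, so it is unmarked and has weight at most 1/2. ∎

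### B. The Algorithm

Set

h = 1 + ⌈log_{3/2} n⌉,  ρ = ⌈204h/ε⌉,  r = ρ²,  σ = 102ρ.

These values satisfy 72√(2r) ≤ σ and 1+σh ≤ r.

A *subproblem* (Ω,𝒫) consists of a vertex set Ω and a list 𝒫 of paths that have already been bought. The vertex set B(𝒫) of these paths is disjoint from Ω. Each vertex of B(𝒫) is *owned* by the first path in the list that contains it.

A *signature* consists of one parity bit for each path in 𝒫 and a partition of 𝒫. A multigraph M *realizes* the signature if the following conditions hold.

- Vertices outside B(𝒫) have even degree in M.
- The bit of each path is the parity of the total M-degree of the vertices it owns.
- Every component of M ∪ 𝒫 contains a path of 𝒫.
- Paths in the same class of the partition lie in the same component of M ∪ 𝒫.

The algorithm returns a table. Each entry consists of a signature, a multigraph and a value.

**Algorithm 1: Solve(Ω,𝒫).** For every set of at most σ spokes, perform the following steps.

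1. Let X be the set of vertices of Ω on the spokes. Skip this set if a component of G[Ω∖X] has more than 2|Ω|/3 vertices.
2. Append the street parts to 𝒫 to obtain 𝒫′. Call the appended paths *new* and the others *old*.
3. For each component Ω_i of G[Ω∖X], compute the table Solve(Ω_i,𝒫′).
4. For each finite-cost edge with both ends in B(𝒫′) and at least one end in X, form a table offering zero, one or two copies at their cost. Each copy flips the bit of the owner of each end and joins the two owners in the partition.
5. Combine one entry from each table by adding multigraphs and values, adding bits modulo 2, and joining partitions. Also join paths that share a vertex. Process the tables one at a time, keeping the cheapest combination for each signature.
6. Retain the combinations in which every new path has bit 0 and shares a class with an old path.
7. Add each new path P to the multigraph. To do so, pair consecutively along P the odd-degree vertices that P owns. Add the edges between paired vertices once and the other edges of P twice. Increase the value by 2c(P).
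8. Increase the value by Σ_{d∈X} f_d(q(d,B(𝒫′))), and restrict the signature to 𝒫.

Return the cheapest entry found for each signature.

The initial call has Ω = V∖{w₀} and the single path {w₀}. We output an Euler tour of its cheapest entry. Deliveries at w₀ contribute a constant and are ignored.

*Run-time:* The recursion has at most h levels. Each call tries n^{O(σ)} sets of spokes and makes at most n recursive calls for each. A list has K ≤ 1+σh paths, so there are at most 2^K K^K signatures. For fixed ε, the total is n^{O(σh)} = n^{O(ε⁻¹ log² n)} operations.

### C. Correctness of the Algorithm

**Lemma IV.3.** In every entry returned by Solve(Ω,𝒫), the multigraph M realizes the signature. The value is at least

c(M) + Σ_{d∈Ω} f_d(q(d, V(M) ∪ B(𝒫))).

*Proof.* We use induction on |Ω|. After Step 5, the combined multigraph realizes the combined signature for 𝒫′. By Step 6, each new path owns an even number of odd-degree vertices. Step 7 makes their degrees even and changes no other parity. It adds every edge of P, at a cost of at most 2c(P). Each new path is connected to an old path, so the restricted signature is realized.

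A delivery in X is charged in Step 8 for its distance to B(𝒫′), which is contained in V(M) ∪ B(𝒫). Every other delivery in Ω is charged in a recursive call. Since f_d is nondecreasing, adding vertices to the solution keeps these charges valid. ∎

In the initial call, M ∪ {w₀} is therefore connected. All its degrees are even, including that of w₀ by the handshake lemma. Its Euler tour has objective value at most the value of the entry.

It remains to exhibit a cheap entry. Fix a tour τ\* of finite objective value. We may assume that it uses each edge at most twice, since two of any three copies can be deleted. Let E_Ω be the multiset of edges of τ\* with at least one end in Ω.

Call a vertex v *settled* by a set B if

(i) v belongs to B whenever v lies on τ\*, and

(ii) q(v,B) ≤ q(v,τ\*).

Call (Ω,𝒫) *aligned* if w₀ ∈ B(𝒫) and B(𝒫) settles every vertex outside Ω that is adjacent to Ω. The initial subproblem is aligned.

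**Lemma IV.4.** Let (Ω,𝒫) be aligned, with Ω nonempty and |𝒫| ≤ r. Some set of at most σ spokes passes Step 1 and has the following properties.

(a) Every street part costs at most c(E_Ω)/r.

(b) Every street part ends in B(𝒫) or at a vertex of τ\* in Ω.

(c) Every vertex of X is settled by B(𝒫′).

In particular, all the resulting subproblems are aligned.

*Proof.* Write B = B(𝒫) and ℓ = c(E_Ω)/r. Follow τ\* from w₀, keeping a counter of the cost driven, and reset it at every vertex of B. Whenever a vertex of Ω is reached with the counter above ℓ, declare that vertex a *center* and reset the counter.

By (i), the tour enters Ω only from B. So the counter at a vertex of Ω includes only edges of E_Ω, and there are at most r centers. Call the centers and the vertices of B *sources*. Let A be the set of vertices within c-distance ℓ of a source. Then A contains B and every vertex of τ\* in Ω.

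Build a spanning forest of G in three steps.

1. Take a spanning forest of the union of the paths in 𝒫, and add each center as a separate tree. Root these trees arbitrarily.
2. Attach every other vertex of A along its c-shortest path to the nearest source. These paths stay in A.
3. Attach every vertex outside A along its q-shortest path to the nearest vertex of A.

The tie-breaking rule ensures that the result is a forest. It has at most 2r trees. Every root path is a spoke ending at a source, possibly followed by vertices of B, which lie outside Ω.

Apply Lemma IV.2 with equal weights on Ω and weight zero elsewhere. It gives at most 72√(2r) ≤ σ spokes that pass Step 1. Properties (a) and (b) hold by construction.

For (c), we first show that

q(v,A) ≤ q(v,τ\*) for every v ∈ Ω.  (2)

Take a q-shortest path from v to τ\*. If it stays in Ω, it ends in A. Otherwise, its first vertex u outside Ω is settled by B. Then q(u,A) ≤ q(u,B) ≤ q(u,τ\*), and (2) follows.

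Now let v ∈ X. If v lies on a street part, it belongs to B(𝒫′) and is settled. Otherwise, v lies on an air part strictly before its end y. Then v ∉ A, so v is not on τ\*, and (i) holds. Since y ∈ B(𝒫′), inequality (2) gives

q(v,B(𝒫′)) ≤ q(v,y) = q(v,A) ≤ q(v,τ\*).

This proves (c). Finally, an outside neighbor of a component Ω_i is either in X or an outside neighbor of Ω. In both cases it is settled by B(𝒫′). ∎

**Lemma IV.5.** Let (Ω,𝒫) be an aligned subproblem at depth i, where the initial call has depth 0. Its table contains an entry with the following properties.

- Its bits are the parities of the total E_Ω-degrees of the owned vertices.
- Any two paths connected in E_Ω ∪ 𝒫 are in the same class.
- Its value is at most (1 + 204(h−i)/ρ) c(E_Ω) + Σ_{d∈Ω} f_d(q(d,τ\*)).

*Proof.* We use induction on |Ω|. We have i < h and |𝒫| ≤ 1+σi ≤ r, so we may choose the spokes of Lemma IV.4.

The multiset E_Ω splits into the multisets E_{Ω_j} of the components and some remaining edges. Each remaining edge has an end in X. Both of its ends are settled vertices of τ\*, so both lie in B(𝒫′). Select the inductive entry for each component. In Step 4, select each remaining edge with its multiplicity in τ\*, and select no other edges.

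These parts of E_Ω share no vertex outside B(𝒫′). The combined partition therefore joins any two paths connected in E_Ω ∪ 𝒫′.

We check Step 6. By (b), each new path meets either an old path or a vertex of τ\* in Ω. In the second case, τ\* leads from that vertex to B(𝒫) along edges of E_Ω. So every new path shares a class with an old one.

All ends of E_Ω outside Ω are owned by old paths. At a vertex of Ω, the degree in E_Ω equals the degree in τ\*, which is even. So every new path has bit 0.

By (a), Step 7 adds at most 2σ c(E_Ω)/r = 204 c(E_Ω)/ρ. By (c), Step 8 charges each d ∈ X at most f_d(q(d,τ\*)). Adding the inductive bounds and the cost of the remaining edges gives the stated value. ∎

*Proof of Theorem IV.1.* Apply Lemma IV.5 to the initial call, and use 204h/ρ ≤ ε. Lemma IV.3 turns the resulting entry into a tour. ∎

### D. Minimum-Fuel and Minimum-Time Plans

**Theorem IV.6.** Fix ε > 0. For a feasible instance of Problem II.1 of size N, one can compute in time N^{O(ε⁻¹ log² N)}:

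- a plan whose fuel is at most 1+ε times the minimum;
- a plan whose time is at most 2+ε times the minimum.

Both are stop-and-wait plans and respect all ranges exactly.

*Proof.* By Lemma II.3, it suffices to approximate the minimum J\* of J. First test whether the route that stays at w₀ has J = 0. If not, then 2^{−poly(N)} ≤ J\* ≤ 2^{poly(N)}. By trying powers of two, we may assume that we know U with J\* ≤ U ≤ 2J\*.

Let the map have m segments, and put γ = εU/(8m). On each segment, mark both ends. Also mark the points whose driving cost from an end is a multiple of γ and is at most U+γ. This gives O(m/ε) marks per segment.

An optimal route consists of full traversals of segments, and of excursions that enter a segment and return to the same end. For each segment end, keep only the deepest excursion and extend it to the next mark. The set of visited points can only grow, and the cost rises by at most 4mγ ≤ εJ\*. Call the resulting route τ\*.

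For each delivery point d, draw a straight segment to w₀. Also draw a segment from d to the nearest point of each street piece between consecutive marks. Let G be the plane graph obtained by overlaying these segments on the map, with a vertex at every mark, endpoint and crossing. It has polynomial size.

Let c be the driving cost on street edges and ∞ elsewhere. Let q be Euclidean length. Set f_d(x) = 2λx for x ≤ R_d, and f_d(x) = ∞ otherwise.

Every finite-cost tour τ in G is a truck route and satisfies q(d,τ) ≥ dist(d,τ). Equality holds for τ\*, because τ\* consists of whole pieces. Theorem IV.1 thus returns a route with J ≤ (1+ε)²J\*.

For exact computation, round the Euclidean lengths upward with relative error 2^{−poly(N)}, and enlarge the ranges by the same factor. The squared distance from d to an edge of G is a rational number of polynomial size. For a suitable polynomial, the enlargement therefore admits no edge that was out of range. Rescaling ε completes the proof. ∎

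Together, Theorems III.2 and IV.6 determine the threshold. Unless NP has quasi-polynomial algorithms, the infimum of the ratios achievable for minimum time in quasi-polynomial time is exactly 2, for every fixed speed ratio.

## V. PRE-SELECTED STOPS AND ONE-WAY STREETS

The model of [1] also allows a restricted list of stops and directed streets. Our algorithm can serve a delivery from any vertex of a bought path, and it drives bought paths in both directions. The following observations show that neither feature can simply be dropped.

**Proposition V.1.** Suppose that sorties may start and end only at listed points. For every fixed ε > 0, the minimum fuel for k deliveries has no quasi-polynomial log^{2−ε} k approximation, unless NP has quasi-polynomial Las Vegas algorithms. This holds even if the map is a tree.

*Proof.* The same hardness holds for finding a cheapest rooted subtree of a tree that meets each of k groups of leaves [2]. Draw the tree in the half-plane x ≤ 0, with its given edge costs and its root as the depot. From each leaf, draw a separate horizontal street of negligible cost to x = 3k, within the band 1 ≤ y ≤ 1.1.

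Place delivery g at (3g,0), with range 3/2, and let λ = 0. List the point with x = 3g on a leaf's street exactly when that leaf belongs to group g. A route is then feasible only if it visits a leaf of every group. Up to a negligible term, the minimum fuel is twice the minimum subtree cost. ∎

**Proposition V.2.** If street edges may be directed, Problem II.4 is NP-hard to approximate within any factor below 2.

*Proof.* We reduce from planar monotone 3-SAT [22]. In this NP-hard problem, the variables lie on a line, all-positive clauses are drawn above it, and all-negative clauses are drawn below it, without crossings.

Replace each variable by an upper and a lower lane, both directed rightward and of cost zero. Connect these pairs in series, starting at the depot. Add a return edge of cost 1 around the drawing.

Make each clause a delivery vertex. Join it to a private vertex on the appropriate lane of each of its variables, using edges with c = ∞ and q = 0. All other edges have q = ∞. Set f_d(0) = 0 and f_d(x) = ∞ for x > 0.

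A feasible tour of cost 1 exists exactly when the formula is satisfiable. Otherwise, every feasible tour uses the return edge at least twice. ∎

## VI. CONCLUSIONS

On two-way plane street maps with unrestricted stopping and turning, the two objectives of the HDP behave differently. Fuel can be approximated arbitrarily well in quasi-polynomial time, however the street and flight metrics are related. For time, stop-and-wait planning achieves 2+ε, and achieving 2−ε is NP-hard.

It remains open whether the upper bounds can be achieved in polynomial time. The thresholds for several quadrotors and for maps with overpasses are also open.

## REFERENCES

[1] N. Mathew, S. L. Smith and S. L. Waslander, "Planning paths for package delivery in heterogeneous multirobot teams," *IEEE Trans. Autom. Sci. Eng.*, 2015.

[2] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *STOC*, 2003.

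[3] C. C. Murray and A. G. Chu, "The flying sidekick traveling salesman problem," *Transp. Res. C*, 2015.

[4] N. Agatz, P. Bouman and M. Schmidt, "Optimization approaches for the traveling salesman problem with drone," *Transp. Sci.*, 2018.

[5] J. G. Carlsson and S. Song, "Coordinated logistics with a truck and a drone," *Manage. Sci.*, 2018.

[6] M. S. bin Othman, A. Shurbevski, Y. Karuno and H. Nagamochi, "Routing of carrier-vehicle systems with dedicated last-stretch delivery vehicle and fixed carrier route," *J. Inf. Process.*, 2017.

[7] D. Krizanc, L. Narayanan, J. Opatrny and D. Pankratov, "The en route truck-drone delivery problem," arXiv:2402.00829.

[8] N. Garg, G. Konjevod and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem," *J. Algorithms*, 2000.

[9] C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng and W. Zhu, "From directed Steiner tree to directed polymatroid Steiner tree in planar graphs," arXiv:2407.01904.

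[10] M. Bateni, E. D. Demaine, M. Hajiaghayi and D. Marx, "A PTAS for planar group Steiner tree via spanner bootstrapping and prize collecting," *STOC*, 2016.

[11] J. S. B. Mitchell, "A constant-factor approximation algorithm for TSP with pairwise-disjoint connected neighborhoods in the plane," *SoCG*, 2010.

[12] A. Dumitrescu and C. D. Tóth, "Constant-factor approximation for TSP with disks," arXiv:1506.07903.

[13] H. Le, "Planar graphs embed into graphs with treewidth O(log n/ε)," arXiv:2611.31072.

[14] S. Arora, M. Grigni, D. Karger, P. Klein and A. Woloszyn, "A polynomial-time approximation scheme for weighted planar graph TSP," *SODA*, 1998.

[15] A. Adamaszek and A. Wiese, "Approximation schemes for maximum weight independent set of rectangles," *FOCS*, 2013.

[16] Z. Friggstad and R. Mousavi, "An O(log k)-approximation for directed Steiner tree in planar graphs," *ICALP*, 2023.

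[17] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," *ESA*, 2015.

[18] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, 1994.

[19] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[21] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, 1979.

[22] M. de Berg and A. Khosravi, "Optimal binary space partitions for segments in the plane," *Int. J. Comput. Geom. Appl.*, 2012.
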